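# How Many Priors Must Recursive PAC-Bayes Remember?

Claude

*Autonomous unpublished manuscript*

## Abstract

Recursive PAC-Bayes carries confidence from one prior update to the next. To do so it keeps every earlier posterior and evaluates it on every new batch, whereas a Bayesian keeps only the latest one. We ask how many posteriors have to be kept.

We consider learners that need at least $N$ updates to change their predictions completely, and let $n$ be the number of examples in $N$ batches. With room for $k$ posteriors, the best effective sample size at high confidence is $n/(\min\{k,\ln N\}N^{1/k})$, up to universal constants. Thus order $\ln N$ posteriors are necessary and sufficient to match unlimited memory. At a fixed confidence level the exponent changes: randomized forgetting achieves $n/N^{1/(2k-2)}$, and this is also optimal. The upper bounds are risk certificates that remain valid for arbitrary learners. The lower bounds cover all adaptive black-box procedures, even those that keep all the data.

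## 1 Introduction

Bayesian updating loses no information, and it needs no history: once the new posterior is computed, the old one can be deleted. Wu et al. (2024) gave a frequentist counterpart of the first property. Their Recursive PAC-Bayes bound splits the loss of a posterior into an excess loss relative to its prior and a multiple of the loss of that prior, and then treats the prior in the same way.

The second property is given up in this construction. Each excess loss is estimated on all later data, so all earlier posteriors must be stored and run on each new batch. With the few geometrically growing batches in the experiments of Wu et al. this is harmless. When the batches are imposed by a stream, a setting they propose for further study, both storage and the work per example grow without limit.

Our main contribution is to determine what is lost when only $k$ posteriors, including the current one, can be kept. We write the effective sample size as $n/\Lambda_k$ and obtain the following orders for the loss factor $\Lambda_k$ at confidence $1-\delta$.

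| When the bound must be accurate | Optimal loss factor |
|---|---|
| In any round, with $\delta\le N^{-2}$ | $\min\{k,\ln N\}\,N^{1/k}$ |
| In any round, with $\delta$ and $k\ge2$ fixed | $N^{1/(2k-2)}$ |
| In one round announced in advance, with $k\ge3$ | $\ln N$ |

The third line shows that the need for memory comes from not knowing when the bound will be requested. The first two show that, with bounded memory, high confidence can cost a power of $N$ on top of the usual $\ln(1/\delta)$.

Earlier sequential analyses address other questions. Time-uniform PAC-Bayes bounds keep the prior fixed (Chugg et al., 2023), and Li and Chen (2026) study the statistical cost of changing it. Progressive validation (Blum et al., 1999) and online PAC-Bayes (Haddouche and Guedj, 2022) bound an average over past predictors rather than the loss of the current one. Our black-box model is in the spirit of Luo and Barber (2024), who do not restrict storage. We know of no earlier lower bound on the number of stored predictors in risk certification.

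Several of our tools come from elsewhere. Telescoping over scales is the principle of multilevel Monte Carlo (Giles, 2008). Our deterministic schedule is a relative of the nested reference points of Zhou et al. (2018), and a trade-off of the shape $kN^{1/k}$ occurs for recomputation in checkpointing (Griewank, 1992). The correspondence between variances and electrical resistances is classical in the design of experiments (Tjur, 1991). The new ingredients are the randomized schedule and the resistance inequalities, which hold for every way of deleting posteriors.

Section 2 introduces the model and the idea. Section 3 constructs the bounds, Section 4 proves the resistance inequalities, and Section 5 combines them into the main theorem. Section 6 concludes.

## 2 The memory of data-informed priors and the idea of handovers

We consider binary classification on an infinite input space, with zero-one loss $\ell$ and with $\mathcal H$ the set of all classifiers. Batches $S_1,S_2,\dots$ of $b$ examples each are drawn i.i.d. from $\mathcal D$. When $S_t$ arrives, the learner holds a distribution $\pi_t$ on $\mathcal H$ that depends on $S_1,\dots,S_{t-1}$. It is the posterior of the previous round and the prior of the present one. Let

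$$f_t(X,Y)=\mathbb E_{h\sim\pi_t}[\ell(h(X),Y)],\qquad L_t=\mathbb E_{\mathcal D}[f_t].$$

The learner is **$N$-steady** if, almost surely,

$$\mathbb E_{\mathcal D}[(f_t-f_s)^2]\le |t-s|/N\qquad\text{for all }s,t.$$

For example, this holds if consecutive classifiers disagree on at most a $1/N$ fraction of the inputs. We put $n=Nb$ and assume throughout that $N\ge4$ is an integer, $\delta\le1/8$, and $b\ge N\ln(N/\delta)$. All intervals of rounds have integer endpoints.

A **$k$-monitor** acts as follows in round $t$. Before seeing $S_t$, it chooses the set $M_t$ of indices of the posteriors it stores, subject to

$$t\in M_t\subseteq M_{t-1}\cup\{t\},\qquad |M_t|\le k,\qquad M_0=\emptyset.$$

We call such a sequence a *schedule*. The monitor then receives $S_t$, evaluates the functions $f_x$ with $x\in M_t$ on any examples received so far, and outputs a number $B_t$. It has no other access to the posteriors. It may keep all the data and all computed numbers, choose the schedule adaptively, and use private randomness.

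The monitor is *$w$-accurate in round $t$* if $\mathbb P(|B_t-L_t|>w)\le\delta$ for every $\mathcal D$ and every $N$-steady learner. Let $w_k$ be the infimum of the $w$ for which some $k$-monitor is $w$-accurate in every round $t>N$. The loss factor is

$$\Lambda_k=\frac{n\,w_k^2}{\ln(1/\delta)}.$$

Up to a constant, a fresh test set of size $n/\Lambda_k$ would give the same accuracy.

**One posterior.** A data-informed prior (Ambroladze et al., 2007) is evaluated only on the batch that follows it. This uses $b$ examples, so the loss factor is $N$.

**Two posteriors.** One can evaluate the current and the previous predictor on the same batch and use the difference to carry an old estimate forward. This device appears in successive sampling (Patterson, 1950) and in recursive momentum (Cutkosky and Orabona, 2019). Our results show that the best loss factor with two posteriors is of order $\sqrt N$.

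**All posteriors.** Wu et al. (2024) iterate the identity

$$\mathbb E_\rho[L(h)]=\big(\mathbb E_\rho[L(h)]-\gamma L_t\big)+\gamma L_t ,$$

where $L(h)$ is the expected loss of $h$ and $\rho$ is a posterior trained on $S_t$. Their PAC-Bayes-split-kl inequality bounds the first term using only $\rho$, $\pi_t$ and $S_t$. The history is needed solely for bounding $L_t$. This is why we study $L_t$. The bounds of Section 3 can be substituted for the recursive term in their bound.

**A few posteriors (new).** Our constructions rest on three observations.

- Suppose two posteriors that are $d$ rounds apart are stored together for $m$ rounds. Their excess loss can then be estimated with variance at most $(d/m)/n$. We think of this as a resistor of resistance $d/m$.
- The resistor survives the deletion of its endpoints. Before deleting a posterior, a monitor can therefore hand its confidence over to a younger one.
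- A good handover occupies two slots for a long time, and meanwhile the current posterior drifts away from what is stored. If a small fraction of the rounds may be sacrificed, all time scales can borrow the same slot for their handovers. If none may be sacrificed, this saving is impossible.

## 3 Recursive bounds with $k$ stored posteriors

### 3.1 From a decomposition to a bound

Fix a schedule and a round $t$. A *link* is a function $c(f_y-f_x)$, with $c\in[0,1]$, together with an interval $I\subseteq[1,t]$ throughout which $x$ and $y$ are stored. Its *cost* is $c^2|y-x|/|I|$. We also allow links $cf_y$, at cost $c^2N/|I|$. A *plan* is a data-independent family of links whose functions sum to $f_t$. Its *overlap* is the largest number of links that use one round.

**Lemma 1.** *Suppose a plan for round $t$ has total cost at most $C$ and overlap at most $K$. Let $V=K\max\{C,4K\}$ and $\kappa=\ln(4/\delta)$. Then the monitor can compute $B_t$ such that $\mathbb P(L_t>B_t)\le\delta/4$ for every learner, and*

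$$\mathbb P\Big(B_t>L_t+6\sqrt{V\kappa/n}\Big)\le\delta/4$$

*for every $N$-steady learner.*

*Proof.* Divide the function of each link evenly among its rounds, and let $g_s$ be the total assigned to round $s$. Then $g_s$ is determined before $S_s$ arrives, $|g_s|\le K$, and $\sum_sg_s=f_t$. For a steady learner, the Cauchy–Schwarz inequality gives $\sum_s\mathbb E_{\mathcal D}[g_s^2]\le V/N$.

For an example $Z_i\in S_s$ let $\xi_i=g_s(Z_i)/b$. Put $\lambda=\sqrt{n\kappa/V}$ and

$$B_t=\sum_i\xi_i+\lambda\sum_i\xi_i^2+\kappa/\lambda .$$

Since $b\ge N\kappa$ and $V\ge4K^2$, we have $|\lambda\xi_i|\le1/2$. Let $\mathbb E_i$ denote expectation given the examples before $Z_i$. Then $\sum_i\mathbb E_i[\xi_i]=L_t$.

For $|u|\le1/2$ we have $e^{-u-u^2}\le1-u$, as in the unexpected Bernstein method of Mhammedi et al. (2019). We also have $e^{u+u^2}\le1+u+4u^2$. Hence

$$\mathbb E_i\big[e^{\lambda\mathbb E_i[\xi_i]-\lambda\xi_i-\lambda^2\xi_i^2}\big]\le1,\qquad
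\mathbb E_i\big[e^{\lambda\xi_i+\lambda^2\xi_i^2-\lambda\mathbb E_i[\xi_i]-4\lambda^2\mathbb E_i[\xi_i^2]}\big]\le1 .$$

Apply Markov's inequality to the two products over $i$. The first gives $L_t\le B_t$. For a steady learner the second gives $B_t-L_t\le4\lambda V/n+2\kappa/\lambda=6\sqrt{V\kappa/n}$. Each fails with probability at most $e^{-\kappa}$. ∎

### 3.2 A deterministic schedule

**Theorem 2.** *For every $k$ there is a schedule such that every round $t>N$ has a plan of overlap at most $2$ and cost at most $8\min\{k,\log_2N\}N^{1/k}$.*

*Proof.* Let $q=\lceil N^{1/k}\rceil\ge2$, and let $J\le k$ be the largest integer with $q^{J-1}\le N/4$. Then $q^J\ge N/4$ and $J\le\log_2N$. For $0\le j<J$, divide the rounds into consecutive *level-$j$ blocks* of length $q^j$.

Give each block $I$ a representative $r(I)$. At level $0$ let $r(\{s\})=s$. At a level $j\ge1$, the first block has representative $1$. Every other block inherits the representative of the level-$(j-1)$ block that ends just before it. By induction, $\min I-|I|\le r(I)\le\min I$.

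In round $s$, store the representatives of the $J$ blocks containing $s$. Each of them equals $s$ or was stored in round $s-1$, so this is a schedule.

Given $t>N$, put $I_0=\{t\}$. For $j\le J-2$, define:

- $P_j$, the level-$(j+1)$ block containing $I_j$;
- $I_{j+1}$, the level-$(j+1)$ block preceding $P_j$;
- $I_j'$, the last level-$j$ block inside $I_{j+1}$.

These blocks exist, because we move back by at most $2(q+\dots+q^{J-1})\le N$ rounds. Since $r(P_j)=r(I_j')$,

$$f_t=\sum_{j=0}^{J-2}\Big[\big(f_{r(I_j)}-f_{r(P_j)}\big)+\big(f_{r(I_j')}-f_{r(I_{j+1})}\big)\Big]+f_{r(I_{J-1})}.$$

Assign the three kinds of terms to the intervals $I_j$, $I_j'$ and $I_{J-1}$, respectively. The indices in a level-$j$ difference are at most $2q^{j+1}$ apart, so it costs at most $2q$. The last term costs $N/q^{J-1}\le4q$. The total is at most $4Jq$, and $q\le2N^{1/k}$. The overlap is at most $2$, because the $I_j$ are disjoint and $I_j'\subseteq I_{j+1}$. ∎

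### 3.3 A randomized schedule

**Theorem 3.** *For $k\ge2$ there is a random schedule, independent of the data, such that each round $t>N$ has, with probability at least $1-\delta/2$, a plan of overlap at most $2k$ and cost at most $C_{k,\delta}N^{1/(2k-2)}$. The constant depends only on $k$ and $\delta$.*

*Proof.* Let $p=\lceil6k/\delta\rceil$. If $N<p^k$, use Theorem 2. Otherwise put $m=\lfloor(N/p^k)^{1/(2k-2)}\rfloor$ and $q=mp$. With $m_1=1$ and $m_j=m$ for $j\ge2$, define

$$T_1=q,\qquad T_{j+1}=q\,m_jT_j,\qquad H_j=m_jT_j/q .$$

Then $H_1=1$, and $H_{j+1}=T_{j+1}/p$ is a multiple of $T_j$. Also $T_k=m^{2k-2}p^k\in[4^{-k}N,N]$.

*The schedule.* Draw $U$ uniformly from $\{0,\dots,T_{k-1}-1\}$. For $1\le j\le k-1$, the level-$j$ blocks are the intervals $[U+iT_j,\,U+(i+1)T_j)$ with $i\in\mathbb Z$. The first round of a block is its *anchor*, and its first $H_j$ rounds are its *handover*. A block is either contained in or disjoint from each handover of a higher level. Call it *active* if its anchor is positive and it lies in no such handover.

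Besides the current posterior, store the anchor of every active block throughout that block. If the next block of the same level is active, keep the anchor through the handover of that block too.

Suppose a round lies in a handover of level at least $2$, and let $j$ be the highest such level. Lower levels store nothing, level $j$ stores at most two anchors, and each higher level stores at most one. The total is at most $1+2+(k-1-j)\le k$. In any other round, each level stores at most one anchor other than the current posterior. So at most $k$ posteriors are ever stored.

*The plan.* Let $y_j$ be the anchor of the level-$j$ block containing $t$. Call $t$ *regular* if

$$t-y_j\ge H_j+(m_{j-1}+1)T_{j-1}\qquad\text{for }2\le j\le k-1.$$

Since $t-y_j$ is uniform on $\{0,\dots,T_j-1\}$, this fails with probability at most $k(1/p+2/q)\le\delta/2$.

For regular $t$, at each level $j$ the block containing $t$ and the $m_j$ blocks before it are active. At level $k-1$ this holds because $2m_{k-1}T_{k-1}\le N$. At lower levels it follows by downward induction, because these blocks lie in the level-$(j+1)$ block of $t$, after its handover. Moreover, the handovers of all these blocks end by round $t$.

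With the convention $f_{y_k}=0$, write $f_t=(f_t-f_{y_1})+\sum_{j<k}(f_{y_j}-f_{y_{j+1}})$. The first term is a link on $\{t\}$ of cost at most $q$. For a given $j$, put $F_i=f_{y_j-iT_j}$. Then

$$f_{y_j}-f_{y_{j+1}}=\sum_{i=1}^{m_j}\frac{m_j-i+1}{m_j}(F_{i-1}-F_i)+\sum_{i=1}^{m_j}\frac1{m_j}(F_i-f_{y_{j+1}}).$$

Assign each term of the first sum to the handover in which its two anchors are stored together. These terms cost at most $m_jT_j/H_j=q$ in total. Assign the $i$-th term of the second sum to the block anchored at $y_j-iT_j$. These terms cost at most $T_{j+1}/(m_jT_j)=q$ if $j<k-1$, and at most $N/(m_jT_j)\le4^kq$ if $j=k-1$.

Within each sum the intervals are disjoint, so the overlap is at most $2k$. The total cost is at most $(2k+4^k)q$, and $q\le pN^{1/(2k-2)}$. ∎

## 4 Resistance inequalities for schedules

This section is deterministic. Fix a schedule on rounds $1,\dots,2N$. Let $x_j(s)$ be the $j$-th largest element of $M_s$, or $0$ if there is none, and let $a_j(s)=s-x_j(s)$ be its age. Thus $x_1(s)=s$ and $x_{k+1}(s)=0$. *Edge $j$* of round $s$ joins $x_{j+1}(s)$ to $x_j(s)$. For a function $\phi$ on $\{0,\dots,2N\}$, define, with $0/0=0$,

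$$\mathcal E_t^j(\phi)=\sum_{s\le t}\sum_{i<j}\frac{\big(\phi(x_i(s))-\phi(x_{i+1}(s))\big)^2}{x_i(s)-x_{i+1}(s)} .$$

We write $\mathcal E_t=\mathcal E_t^{k+1}$ for the energy of all edges up to round $t$. We write $\mathcal E^j=\mathcal E^j_{2N}$ for the energy of the edges among the $j$ newest posteriors in all rounds.

A *potential* is a nondecreasing $\phi$ with $\phi(0)=0$. The *resistance* of round $t$ is

$$R_t=\max\{\phi(t)^2/\mathcal E_t(\phi):\ \phi\text{ is a potential},\ \phi(t)>0\}.$$

By the Cauchy–Schwarz inequality, subdividing an edge cannot decrease the energy. Storing more therefore cannot increase $R_t$. So in proving lower bounds we may enlarge the schedule to one that deletes only when the memory is full, one posterior at a time. Then

$$x_{j+1}(s)\in\{x_{j+1}(s-1),\,x_j(s-1)\},\quad\text{and each }x_j(\cdot)\text{ is nondecreasing.}\tag{1}$$

If everything is stored, the energy is $\sum_{y\le t}(t-y+1)(\phi(y)-\phi(y-1))^2$ and the resistance is $\sum_{i\le t}1/i$. Hence every schedule satisfies

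$$R_t\ge\ln N\qquad\text{for }t>N.\tag{2}$$

**Lemma 4.** *Let $X\subseteq[1,2N-D]$ be nonempty, and suppose $x_j(x+D)\ge x$ for all $x\in X$. Then $\phi(y)=|X\cap[1,y]|/|X|$ satisfies $\mathcal E^j(\phi)\le D/|X|$.*

*Proof.* If the span $(u,v]$ of an edge contains $m$ points of $X$, then $v-u\ge m$, so the edge contributes at most $m/|X|^2$. A point $x\in X$ is spanned by a counted edge of round $s$ only if $x_j(s)<x\le s$. By (1) this happens in at most $D$ rounds. ∎

### 4.1 The worst round

**Theorem 5.** *Every schedule has a round $t\in(N,2N]$ with $R_t\ge\min\{k,\ln N\}N^{1/k}/224$.*

The proof finds $k$ bottlenecks in series, each of resistance about $N^{1/k}$. One induction adds a stored posterior and the other adds a bottleneck.

*Proof.* If $N^{1/k}<112$, use (2). Otherwise let $q=\lfloor N^{1/k}/112\rfloor$ and $d_{j,i}=2^i(56q)^{j-1}$. We need two notions for an interval $[u,v]\subseteq[0,2N]$.

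- A *$j$-cut* in $[u,v]$ is a potential $\phi\le1$ with $\phi(u)=0$, $\phi(x_j(v))=1$ and $\mathcal E^j(\phi)\le1/(2q)$.
- A *staircase of height $i$* in $[u,v]$ is a round $t\in(u,v]$ and a potential $\psi$ with $\psi(u)=0$, $\psi(t)=i$ and $\mathcal E_t(\psi)\le i/q$. Its *mass* is $\sum_{s\le t}\psi(s)$.

We prove the following for $1\le j\le k$ and $i\ge0$.

**(A$_{j,i}$)** Every interval with $v-u=d_{j,i}$ contains a $j$-cut, or a staircase of height $i$ and mass at most $d_{j,i}$.

**(B$_{j,i}$)** If $v-u=2d_{j,i}$ and $x_{j+1}(v)\le u-12q\,d_{j,i}$, then $[u,v]$ contains a staircase of height $i$ and mass at most $4d_{j,i}$.

Statement (A$_{1,i}$) holds because $\mathcal E^1=0$. Statement (B$_{j,0}$) holds with $\psi=0$.

*Step 1: (A$_{j,i}$) and (B$_{j,i-1}$) imply (B$_{j,i}$).* Write $d=d_{j,i}$ and apply (A$_{j,i}$) to $[u,u+d]$. If it gives a staircase, we are done. Otherwise it gives a $j$-cut $\phi$. By (B$_{j,i-1}$), the interval $[u+d,v]$ contains a staircase $(t,\psi)$ of height $i-1$ and mass at most $2d$. Then $\psi+\phi$ equals $i$ at $t$ and has mass at most $4d$. We compare its energy up to round $t$ with that of $\psi$.

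On edges of index less than $j$, the function $\psi$ vanishes up to round $u+d$, and $\phi$ equals $1$ from that round on. There are no cross terms, and the increase is at most $1/(2q)$.

Both functions vanish on edges of index greater than $j$ and at the lower end of edge $j$. The contribution of edge $j$ changes only if $x_j(s)>u$, and then its length exceeds $12qd$. So it increases by at most

$$\sum_{u<s\le t}\frac{1+2\psi(s)}{12qd}\le\frac{2d+4d}{12qd}=\frac1{2q}.$$

Hence $\mathcal E_t(\psi+\phi)\le i/q$.

*Step 2: for $j<k$, (A$_{j,i}$) and (B$_{j,i}$) imply (A$_{j+1,i}$).* Write $d=d_{j,i}$ and $D=14qd$, so that $d_{j+1,i}=4D$. Let $v=u+4D$, and suppose $[u,v]$ contains no staircase of height $i$ and mass at most $4D$. Then each subinterval of length $d$ contains a $j$-cut. Together with (B$_{j,i}$), this gives

$$a_j(s)<d\quad\text{and}\quad a_{j+1}(s)<D\qquad\text{for }u+2d\le s\le v.\tag{3}$$

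Take any of the $28qd$ points $x\in(u+D,\,u+3D]$, and let $s$ be the first round with $x_{j+1}(s)\ge x$. By (3), $x<s\le x+D\le v$. Put $y=x_{j+1}(s-1)$ and $z=x_{j+1}(s)$. We call $(y,z]$ the *jump* containing $x$. Distinct jumps are disjoint. By (1) we have $z=x_j(s-1)$, so (3) gives

$$u<y<z\le x_{j+1}(v),\qquad z-y<D,\qquad s\le z+d.\tag{4}$$

Call the jump *short* if $z-y\le2d$, and *long* otherwise.

A point $x$ in a short jump satisfies $x_{j+1}(x+3d)\ge x$. If there are at least $6qd$ such points, Lemma 4 yields a $(j+1)$-cut in $[u,v]$.

Otherwise the long jumps have total length $\Sigma\ge22qd$. For a long jump $(y,z]$, made in round $s$, take a $j$-cut $\phi_z$ in $[z-d,z]$. A round $s'$ contributes to $\mathcal E^{j+1}(\phi_z)$ only if $z-d<s'<s$, and hence only if $|s'-z|<d$. When edge $j$ of such a round contributes, its lower end is at most $y$ and its upper end exceeds $z-d$. Its length is thus at least $(z-y)/2$. Using (4),

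$$\mathcal E^{j+1}(\phi_z)\le\frac1{2q}+\frac{4d}{z-y}\le\frac{11d}{z-y}.$$

The right endpoints of different long jumps are more than $2d$ apart, so their contributing rounds are disjoint. The average of the $\phi_z$ with weights $(z-y)/\Sigma$ therefore has

$$\mathcal E^{j+1}\le\sum\frac{(z-y)^2}{\Sigma^2}\cdot\frac{11d}{z-y}=\frac{11d}{\Sigma}\le\frac1{2q}.$$

By (4) it is a $(j+1)$-cut in $[u,v]$. This completes the induction.

*Step 3.* Since $(112q)^k\le N$, we have $14q\,d_{k,k}\le N$. As $x_{k+1}=0$, statement (B$_{k,k}$) applies with $v=2N$. It gives a staircase of height $k$ at a round $t>N$. Thus $R_t\ge k^2/(k/q)=kq\ge kN^{1/k}/224$. ∎

### 4.2 A typical round

**Theorem 6.** *For every schedule, each of the following holds for at least half of the rounds $t\in(N,2N]$:*

*(a) $R_t\ge(\ln N)^2/(16k)$;*

*(b) $R_t\ge N^{1/(2k-2)}/(20\sqrt k)$, provided $k\ge2$.*

*Proof.* (a) For $y\le t$ let $\phi_t(y)=\max\{0,\,1-\ln(1+t-y)/\ln N\}$, and let $\phi_t(y)=1$ for $y>t$. An edge of length $d$ contributes to $\sum_{N<t\le2N}\mathcal E_t(\phi_t)$ at most

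$$\frac1{(\ln N)^2}\sum_{i\ge1}\frac{\ln^2(1+d/i)}{d}\le\frac1{(\ln N)^2}\int_0^\infty\ln^2(1+1/z)\,dz=\frac{\pi^2}{3(\ln N)^2}.$$

There are at most $2Nk$ edges. So the average of $\mathcal E_t(\phi_t)$ over the $N$ rounds is at most $8k/(\ln N)^2$, and Markov's inequality gives the claim.

(b) Let $q=\lfloor N^{1/(2k-2)}/(10\sqrt k)\rfloor$. If $q=0$, use (2). Otherwise suppose that $G=\{t\in(N,2N]:R_t<q\}$ has more than $N/2$ elements. We use the following fact for $t\in G$, $j\le k$ and $1\le d\le t$.

> (∗) If a potential has $\phi(t-d)=0$, $\phi(t)=1$ and $\mathcal E_t^j(\phi)\le1/(2q)$, then $a_{j+1}(t)<3qd$.

Indeed, if $a_{j+1}(t)\ge3qd$, then by (1) the edges of index greater than $j$ contribute nothing up to round $t$. Edge $j$ contributes in at most $d$ rounds, each time with length at least $2qd$. So $\mathcal E_t(\phi)\le1/q$, contradicting $t\in G$.

We first show that $a_3(t)\le D_3:=6q^2$ on $G$. Note that $2q\le N<t$. Let $u_0=t$ and $u_{i+1}=x_2(u_i)$, until $0$ is reached. Let $\bar y$ be the largest $u_i\le y$, and put $\phi(y)=\max\{0,\bar y-t+2q\}/(2q)$.

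For $u_{i+1}<s\le u_i$ we have $x_2(s)=u_{i+1}$, by (1) and because a deleted posterior never returns. So edge $1$ contributes only in the rounds $u_i$, and then at most $(\phi(u_i)-\phi(u_{i+1}))/(2q)$. Thus $\mathcal E_t^2(\phi)\le1/(2q)$, and (∗) gives the claim.

Put $G_3=G$. Suppose $3\le j\le k$ and $a_j\le D_j$ on a set $G_j\subseteq G$. Let $m=2qD_j$, $d=8km$, and $D_{j+1}=6qd=96kq^2D_j$. We remove at most $N/(4k)$ rounds from $G_j$ so that $a_{j+1}\le D_{j+1}$ on the remaining set $G_{j+1}$.

If $2d>N$, nothing needs to be removed, since then $D_{j+1}>2N$. Otherwise split $(N,2N]$ into at most $2N/d$ pieces of length at most $d$. From each piece remove the first $m$ elements of $G_j$, or all of them if there are fewer. For a remaining $t$ there are $m$ rounds $t'\in G_j\cap(t-d,t]$. Lemma 4, applied to the points $t'-D_j$, gives a potential with $\phi(t-2d)=0$, $\phi(t)=1$ and $\mathcal E^j(\phi)\le1/(2q)$. Now (∗) gives $a_{j+1}(t)\le D_{j+1}$.

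Fewer than $N/4$ rounds are removed in all, so some $t$ remains. Then

$$N<t=a_{k+1}(t)\le D_{k+1}\le(96kq^2)^{k-1}\le N,$$

a contradiction. ∎

## 5 The trade-off between memory and information

**Theorem 7.** *There are universal constants $c,C>0$ such that the following hold.*

*(a) For every $k\ge1$,*
$$c\Big(\ln N+\frac{(\ln N)^2}{k}\Big)\le\Lambda_k\le C\min\{k,\ln N\}\,N^{1/k}.$$

*(b) If $\delta\le N^{-2}$, the upper bound is tight: $\Lambda_k\ge c\min\{k,\ln N\}\,N^{1/k}$.*

*(c) For $k\ge2$, with $C'_{k,\delta}$ depending only on $k$ and $\delta$,*
$$c\,k^{-1/2}N^{1/(2k-2)}\le\Lambda_k\le C'_{k,\delta}\,N^{1/(2k-2)}.$$

*(d) If accuracy is required in only one round $t\in(N,2N]$, known to the monitor, then for $k\ge3$ the optimal loss factor lies between $c\ln N$ and $C\ln N$.*

*The monitors attaining the upper bounds satisfy $\mathbb P(L_t>B_t)\le\delta$ for every learner, steady or not.*

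*Proof. Upper bounds.* For (a) and (c), combine Lemma 1 with Theorems 2 and 3, and output $1$ in rounds without a plan.

For (d), let $J=\lfloor\log_2N\rfloor$ and $y_i=t+1-2^i$. Use the link $f_{y_0}-f_{y_1}$ on $\{t\}$, the links $f_{y_i}-f_{y_{i+1}}$ on $[y_i,y_{i-1})$ for $1\le i<J$, and the link $f_{y_J}$ on $[y_J,y_{J-1})$. This needs two posteriors besides the current one, has overlap $1$, and costs at most $2J+4$.

*A Gaussian game.* For the lower bounds, let $\Gamma_{xy}=\min\{x,y\}/N$ for $1\le x,y\le2N$. Draw

$$\mu\sim\mathcal N\big(0,\ \Gamma/(2\ln(N/\delta))\big)$$

and put $\mu_0=0$. In round $s$ a player chooses $M_s$ under the rules of a schedule. Then $b$ fresh vectors $W\sim\mathcal N(\mu,\Gamma)$ are drawn, and the player sees their coordinates in $M_s$.

The increments of $W$ along the edges of a round are independent, with variance equal to the edge length divided by $N$. The player's choices depend only on earlier observations and private randomness, so they add no factor involving $\mu$ to the likelihood. After round $t$, the conditional law of $\mu$ is therefore Gaussian with precision form

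$$Q_t(\phi)=n\,\mathcal E_t(\phi)+2N\ln(N/\delta)\sum_y(\phi(y)-\phi(y-1))^2,\qquad\phi(0)=0 .$$

The conditional variance of $\mu_t$ is $\sup_\phi\phi(t)^2/Q_t(\phi)$. Take a potential attaining $R_t$, scaled to equal $1$ at $t$ and made constant afterwards. Its squared increments sum to at most $1$, so $Q_t(\phi)\le n(1/R_t+2/N)$. Hence, for $0<r\le N$, the variance is at least $r/(3n)$ whenever $R_t\ge r$.

Let $\Phi$ be the standard normal distribution function and $\Psi(z)=2(1-\Phi(z))$. Among intervals of a given length, the centered one has the most Gaussian mass. So every estimate $\hat\mu_t$ satisfies

$$\mathbb P(|\hat\mu_t-\mu_t|>\varepsilon)\ge\mathbb P(R_t\ge r)\,\Psi\big(\varepsilon\sqrt{3n/r}\big).\tag{5}$$

*From a monitor to a player.* Call $\mu$ *tame* if $(\mu_x-\mu_y)^2\le4|x-y|/N$ for all $0\le x,y\le2N$. By a union bound this fails with probability at most $6N^2(\delta/N)^4\le\delta/2$.

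Let $\mathcal D$ be uniform on $\nu$ inputs, all labeled $0$. Attach an independent vector $W\sim\mathcal N(\mu,\Gamma)$ to each input. For $t\le2N$, let $\pi_t$ predict $0$ on the inputs occurring in $S_1,\dots,S_{t-1}$, and predict $1$ with probability $\Phi(W_t)$ on each of the others. After round $2N$ the learner stops updating.

For tame $\mu$, the Lipschitz property of $\Phi$ gives

$$\mathbb E\big[(\Phi(W_x)-\Phi(W_y))^2\mid\mu\big]\le\frac5{2\pi}\cdot\frac{|x-y|}N,$$

and $5/(2\pi)<1$. Memorization affects at most $2n$ inputs. Hence, as $\nu\to\infty$, the following hold with probability tending to one, uniformly over tame $\mu$:

- the attached vectors define an $N$-steady learner;
- no input is repeated in the first $2N$ batches;
- each $L_t$ with $t\le2N$ is within $o(1)$ of $\mathbb E[\Phi(W_t)\mid\mu]=\Phi\big(\mu_t/\sqrt{1+t/N}\big)$.

Conditionally on no repetitions, a player can simulate the monitor exactly, drawing the distinct inputs itself. Indeed, suppose the monitor evaluates a stored $f_x$ on an example of $S_s$. If $s<x$, the answer is $0$. If $s\ge x$, then $x\in M_s$ and the player has seen the required coordinate.

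For tame $\mu$ we have $|\mu_t|\le2\sqrt{t/N}$. On this range the map $\mu_t\mapsto\Phi(\mu_t/\sqrt{1+t/N})$ has derivative at least $\Phi'(2)/\sqrt3>1/33$. The player projects $B_t$ onto the image of this range and inverts the map to obtain $\hat\mu_t$. Let $w>0$ and fix $\nu$ large enough. In each round in which the monitor is $w$-accurate, $\mathbb P(|\hat\mu_t-\mu_t|>66w)\le2\delta$. By (5),

$$\mathbb P(R_t\ge r)\,\Psi\big(120\,w\sqrt{n/r}\big)\le2\delta.\tag{6}$$

*Conclusion.* Suppose every schedule has $R_t\ge r$ in at least a fraction $\alpha$ of the rounds in $(N,2N]$. Averaging (6) over these rounds gives $\Psi(120w\sqrt{n/r})\le2\delta/\alpha$. Recall that $\Psi(z)\le\eta\le1/2$ implies $z^2\ge c'\ln(1/\eta)$ for a universal $c'>0$.

For (a) and (c), use (2) and Theorem 6 with $\alpha=1/2$. Then $\eta=4\delta\le1/2$ and $\ln(1/\eta)\ge\frac13\ln(1/\delta)$. For (b), use Theorem 5 with $\alpha=1/N$. Then $\eta=2N\delta\le2\sqrt\delta\le1/2$ and $\ln(1/\eta)\ge\frac14\ln(1/\delta)$. For (d), use (2) and (6) in the announced round. In each case $r\le N$, and we obtain $nw^2\ge c\,r\ln(1/\delta)$. ∎

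**Discussion**

- By (a), the loss factor is within a constant of its value under unlimited memory if and only if $k=\Omega(\ln N)$. This holds at every confidence level considered. Order $\ln N$ stored posteriors, and as many evaluations per example, replace the entire history.
- For $k=3$, the loss factor is of order $N^{1/4}$ at fixed confidence and $N^{1/3}$ at high confidence. In general, $k$ posteriors at fixed confidence achieve the exponent that requires $2k-2$ posteriors at high confidence.
- Randomized or adaptive deletion is needed for this gain. For a fixed schedule, the round given by Theorem 5 is not random. So (6) gives the lower bound of (b) for every $\delta\le1/8$.
- Stored data cannot replace stored posteriors in the worst case. The monitors of Section 3 never revisit an example, whereas the lower bounds allow all examples to be kept.

## 6 Discussion

Recursive PAC-Bayes showed that frequentist confidence can be passed along a sequence of priors. We have shown that, for black-box procedures, this requires remembering old priors, that logarithmically many suffice, and how much is lost with fewer. At high confidence the trade-off is determined up to universal constants for every memory size.

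Several questions remain.

- At fixed confidence our bounds match for each fixed $k$, but not in their dependence on $k$. We also do not determine the transition between fixed $\delta$ and $\delta=N^{-2}$.
- The lower bounds place no limit on $\mathrm{KL}(\pi_{t+1}\|\pi_t)$. A monitor that can inspect the posteriors, and that faces small divergences, might trade stored posteriors for stored data.
- We assumed $b\ge N\ln(N/\delta)$. With very small batches, steadiness itself constrains the risk at the relevant scale, and the exponents may change.
- We have not optimized the constants or evaluated the schedules empirically.

## References

A. Ambroladze, E. Parrado-Hernández, and J. Shawe-Taylor. Tighter PAC-Bayes bounds. *Advances in Neural Information Processing Systems*, 2007.

A. Blum, A. Kalai, and J. Langford. Beating the hold-out: Bounds for K-fold and progressive cross-validation. *COLT*, 1999.

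B. Chugg, H. Wang, and A. Ramdas. A unified recipe for deriving (time-uniform) PAC-Bayes bounds. *Journal of Machine Learning Research*, 2023.

A. Cutkosky and F. Orabona. Momentum-based variance reduction in non-convex SGD. *NeurIPS*, 2019.

M. B. Giles. Multilevel Monte Carlo path simulation. *Operations Research*, 2008.

A. Griewank. Achieving logarithmic growth of temporal and spatial complexity in reverse automatic differentiation. *Optimization Methods and Software*, 1992.

M. Haddouche and B. Guedj. Online PAC-Bayes learning. *NeurIPS*, 2022.

A. Li and W. Chen. Reusing statistical guarantees under change: Selection costs and event ownership. arXiv:2610.09391, 2026.

Y. Luo and R. F. Barber. The limits of assumption-free tests for algorithm performance. arXiv:2402.07388, 2024.

Z. Mhammedi, P. Grünwald, and B. Guedj. PAC-Bayes un-expected Bernstein inequality. *NeurIPS*, 2019.

H. D. Patterson. Sampling on successive occasions with partial replacement of units. *Journal of the Royal Statistical Society, Series B*, 1950.

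T. Tjur. Block designs and electrical networks. *Annals of Statistics*, 1991.

Y.-S. Wu, Y. Zhang, B.-E. Chérief-Abdellatif, and Y. Seldin. Recursive PAC-Bayes: A frequentist approach to sequential prior updates with no information loss. *NeurIPS*, 2024. arXiv:2405.14681.

D. Zhou, P. Xu, and Q. Gu. Stochastic nested variance reduction for nonconvex optimization. *NeurIPS*, 2018.
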